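# The phase diagram of kernel interpolation in large dimensions, from $L^2$ to $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lu and Lin found the order of the $L^2$ error of kernel interpolation on the sphere when $n\asymp d^\gamma$, and the source conditions $s$ under which it is minimax optimal. We find the order, with no logarithmic loss, in the $L^q$ norms, $2\le q\le\infty$, and under adversarial perturbations of radius $r$. Both $q$ and $r$ may scale as powers of $d$. The loss enters the rates through one exponent $\beta\in[0,1]$, and $\beta=0$ contains the earlier theorems. We also determine the minimax rate for these losses and obtain the $(s,\gamma,\beta)$-phase diagram. When $\beta>0$, interpolation can be sub-optimal for rough targets as well as for smooth ones. For $\gamma\ge1$ its squared uniform error grows at least like $\sqrt d$.

## 1 Introduction

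Large neural networks often predict well after fitting noisy labels exactly. Minimum-norm kernel interpolation is a standard model for this benign overfitting. In fixed dimension it is inconsistent for Laplace and Sobolev kernels [18, 7].

In large dimensions, $n\asymp d^\gamma$, it can be consistent [11, 8, 4]. For inner product kernels on the sphere and non-integer $\gamma$, Zhang, Lu and Lin [24] proved that the squared $L^2$ error has exact order
$$d^{l-\gamma}+d^{\gamma-l-1}+d^{-(l+1)s},\qquad l=\lfloor\gamma\rfloor,$$
where $s$ is the smoothness of the target. This divides the $(s,\gamma)$-plane into optimal, sub-optimal and inconsistent regions. Later work treats other algorithms and input distributions [12, 25, 19], still in $L^2$.

An $L^2$ bound says little about rare or perturbed test points. Passing to stronger norms by standard embeddings loses powers of $d$. For example, hypercontractivity costs a factor $(q-1)^k$ in the squared $L^q$ norm of a component of degree $k$.

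This paper gives exact rates on the whole scale from $L^2$ to $L^\infty$. Write $d^\beta$ for the order of $\min(q,d)$ in the case of $L^q$, and of $1+dr^2$ in the case of perturbations of radius $r$. For $\gamma>1$ and $s>\beta$, the worst-case rate becomes
$$d^{\beta}\left(d^{l-\gamma}+d^{\gamma-l-1}\right)+d^{-(l+1)(s-\beta)},$$
plus a high-frequency term that no estimator can avoid. That term is negligible for the Gaussian kernel, and for every kernel when $s>1$. The minimax rate changes in a different way, so the optimal region changes shape. The proofs cover integer $\gamma$ and require no smoothness of the kernel.

## 2 Preliminaries

### 2.1 Basic settings

Let $\mu$ be the uniform distribution on $\mathbb S^d\subset\mathbb R^D$, $D=d+1$. Let $c_1d^\gamma\le n\le c_2d^\gamma$ with $\gamma>0$ fixed. We observe $y_i=f^*(x_i)+\epsilon_i$, $i\le n$, where the $x_i$ are i.i.d. with law $\mu$. The $\epsilon_i$ are i.i.d. and independent of the inputs, with a fixed centered sub-Gaussian law of variance $\sigma^2>0$. Put
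$$l=\lceil\gamma\rceil-1,\qquad u=\gamma-l\in(0,1].$$
Thus $l=\lfloor\gamma\rfloor$ unless $\gamma$ is an integer.

**Assumption 1 (Inner product kernel).** The kernel is $\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ is fixed, all $a_j>0$, and $\sum_ja_j\le1$.

This is the assumption of [24] without the requirement $\Phi\in C^\infty[-1,1]$. It includes the Laplace kernel.

**Assumption 2 (Loss).** Let $\beta\in[0,1]$ be fixed and put $p=d^\beta$. The norm $\|\cdot\|_*$ is one of the following.

* The $L^q(\mu)$ norm $\|\cdot\|_q$, where $q=q_d\in[2,\infty]$ and $\min(q,d)\asymp p$.
* The adversarial norm
$$\|g\|_*^2=\int\operatorname*{ess\,sup}_{x':\,\mathrm{dist}(x,x')\le r}g(x')^2\,d\mu(x),$$
where the distance is geodesic, $r=r_d\in(0,\pi]$ and $1+dr^2\asymp p$.

These norms may be infinite. They are monotone in $|g|$, invariant under $x\mapsto-x$, and satisfy $\|g\|_2\le\|g\|_*\le\|g\|_\infty$.

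All statements are for large $d$. Constants in $\lesssim$, $\asymp$, $O_{\mathbb P}$ and $\Theta_{\mathbb P}$ depend on the fixed parameters, never on $d$ or $f^*$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm.

### 2.2 Kernel interpolation estimator

Let $K=(\Phi(\langle x_i,x_j\rangle))_{i,j\le n}$ and $Y=(y_i)_{i\le n}$. For $w\in\mathbb R^n$ write
$$g^w=\sum_{i=1}^nw_i\Phi(\langle\cdot,x_i\rangle).$$
The interpolant of least norm in the reproducing kernel Hilbert space $\mathcal H$ is $\hat f=g^{K^{-1}Y}$. Conditionally on the inputs, define
$$\mathrm{var}_*=E_\epsilon\|\hat f-E_\epsilon\hat f\|_*^2,\qquad \mathrm{bias}_*=\|f^*-E_\epsilon\hat f\|_*.$$
Jensen's inequality and the triangle inequality give
$$E_\epsilon\|\hat f-f^*\|_*^2\asymp\mathrm{var}_*+\mathrm{bias}_*^2.\tag{1}$$

### 2.3 Interpolation space of the reproducing kernel Hilbert space

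The spherical harmonics of degree $k$ form an eigenspace of the kernel, of dimension $N_k$ and with eigenvalue $\mu_k$. Write $f_k$ for the projection of $f$ on this space, and $f_{\le k}$, $f_{>k}$ for the corresponding sums. The space $[\mathcal H]^s$, $s\ge0$, has squared norm $\sum_k\mu_k^{-s}\|f_k\|_2^2$. Let $\mathcal F$ be its ball of fixed radius $R>0$.

## 3 Main results

We begin with the variance. Define
$$V=\begin{cases}d^{-\gamma}+d^{\beta+\gamma-1},& l=0,\\ d^{\beta}\left(d^{l-\gamma}+d^{\gamma-l-1}\right),& l\ge1.\end{cases}$$

**Theorem 1.** Under Assumptions 1 and 2, for every $\gamma>0$, we have $\mathrm{var}_*\asymp V$ with probability tending to one.

The stronger loss thus costs at most one factor $d^\beta$, however large $l$ is. The $L^2$ variance depends on the noise only through $\sigma^2$, so Theorem 1 contains the variance theorem of [24].

For the bias, put $\kappa=\sum_{k>l}\mu_kN_k$ and define the deterministic function
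$$b=\sum_{k\le l}\frac{\kappa}{\kappa+n\mu_k}f_k^*+f^*_{>l}.$$

**Theorem 2.** Under Assumptions 1 and 2, for every $\gamma>0$ and every $f^*\in L^2$,
$$\|f^*-E_\epsilon\hat f-b\|_*^2=O_{\mathbb P}\left(p^l\,V(\log d)^{2l+6}\,\|b\|_2^2\right).$$

For $\beta=0$ and non-integer $\gamma$, this gives $\mathrm{bias}_*=(1+o_{\mathbb P}(1))\|b\|_*$ for every target. Since
$$\|b\|_2^2\asymp\|f^*_{>l}\|_2^2+n^{-2}\sum_{k\le l}d^{2k}\|f_k^*\|_2^2,$$
the bias theorem of [24] follows by inserting its source assumption.

To state worst-case rates for $s>\beta$, fix an integer $L\ge l+1$ with $L(s-\beta)\ge\gamma$. If $s>1$, require also $L(s-1)\ge\gamma$. Put
$$\tau=\sup_{f\in\mathcal F}\|f_{>L}\|_*^2.$$
Lemma 12 shows that $\tau\lesssim1/n$ in each of the following cases:

* the loss is $L^2$;
* $s>1$;
* $a_j\le C^j/j!$ for some $C$ and all $j$, as for the Gaussian kernel.

**Corollary 3.** Let Assumptions 1 and 2 hold and let $s>\beta$. For every $f^*\in\mathcal F$,
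$$E_\epsilon\|\hat f-f^*\|_*^2=\Theta_{\mathbb P}\left(V+\|f^*_{>l}\|_*^2\right).$$
The supremum of this rate over $\mathcal F$ has order
$$\mathcal R=V+d^{-(l+1)(s-\beta)}+\tau.$$

No lower bound on the coefficients of the target is assumed.

For the uniform norm and $\gamma>1$, the variance is $d^{1-u}+d^u\ge\sqrt d$. For example, at $\gamma=3/2$ and $s=2$, the squared error has order $d^{-1/2}$ in $L^2$ and $d^{1/2}$ in $L^\infty$. The minimax rate in $L^\infty$ is $d^{-1}$ by Theorem 5 below. Likewise, for $\gamma>1$, perturbations of radius $d^{-1/4}$ always destroy consistency.

Call interpolation *consistent* if its risk tends to zero in probability along every sequence of targets in $\mathcal F$. In that case, call it *optimal* if $\mathcal R$ has the order of the minimax risk.

**Theorem 4 (Phase diagram).** Let Assumptions 1 and 2 hold. If $s\le\beta$, no estimator is consistent. Suppose that $s>\beta$ and $\tau\lesssim1/n$. Then interpolation is consistent if and only if
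$$\beta<1-u\quad(l=0),\qquad\qquad\beta<\min(u,1-u)\quad(l\ge1).$$
Within this region it is optimal exactly under the following conditions. Otherwise it is sub-optimal by a power of $d$.

| Range of $\gamma=l+u$ | $\beta=0$ | $\beta>0$ |
|---|---|---|
| $l=0$ | $u\le\frac12$ or $s\le1-u$ | $u\le\frac{1-\beta}2$ or $s\le1-u$ |
| $l=1,\ u\le\frac12$ | $s\le u$ | $\frac u2\le s\le u$ |
| $l=1,\ u>\frac12$ | $s\le\frac{1-u}2$ | $\frac u2\le s\le\frac{1-u+\beta}2$ |
| $l\ge2,\ u\le\frac12$ | $s\le\frac ul$ | $\frac{u+l\beta}{l+1}\le s\le\frac ul$ |
| $l\ge2,\ u>\frac12$ | $s\le\frac{1-u}{l+1}$ | never |

The middle column is the diagram of [24]. For $\beta>0$ and $\gamma>1$, the optimal region acquires a lower boundary in $s$, and parts of it disappear.

## 4 Discussion

### 4.1 Comparison with related works

The closest work is [24], whose formulation of the problem we follow. Its variance theorem at integer $\gamma$ relies on the precise asymptotics of [22] and related papers. Our proof treats all $\gamma$ together.

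Misiakiewicz and Saeed [15] give multiplicative deterministic equivalents for the test error. Lu, Lin, Xia and Huang [12] extend the rates of [24] to spectral algorithms along the regularization path. Zhou, Li, Cheng and Lin [25] treat product kernels, and Rizzi, Wortsman Zurich and Loureiro [19] treat anisotropic inputs. These results concern the mean squared error. The shrinkage in $b$ is the self-induced regularization known from [8, 14].

It is known that interpolation can damage robustness. Hao and Zhang [9] show that benign overfitting can coexist with diverging adversarial risk in linear and neural tangent models. Peng and Yang [17] prove adversarial lower bounds for interpolators in classical nonparametric regression, and they also use a localized supremum loss. To our knowledge, the exact rates, the minimax rate and the phase diagram for $\beta>0$ at $n\asymp d^\gamma$ are new.

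Several of our tools are borrowed. The splitting of $K$ by degree comes from [8]. Iterated gradient inequalities are the method of higher-order concentration [2, 6]. Our lower bounds use Latała's Gaussian chaos estimates [10] in the form given in [2]. Separating small from large inner products on a net is familiar from covariance estimation [1]. The uniform median-of-means construction follows the idea of [13].

For $\beta>0$, we do not determine the separate order of the bias when it is much smaller than the variance. This does not affect the order of the risk.

### 4.2 Minimax rate

**Theorem 5.** Let Assumptions 1 and 2 hold and let the noise be Gaussian. If $s>\beta$, then
$$\inf_{\tilde f}\sup_{f^*\in\mathcal F}E\|\tilde f-f^*\|_*^2\asymp\mathcal M:=\frac1n+\max_{1\le j\le k}\,d^{j\beta}\min\left(d^{-ks},\frac{d^{k-j+1}}n\right)+\tau,$$
where the maximum is over both integers $j$ and $k$. If $s\le\beta$, the minimax risk is bounded below by a positive constant. The lower bounds hold not only in expectation but with probability at least $1/4$. If $\tau=\infty$, this means at every finite level.

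For $\beta=0$ only $j=1$ matters, and we recover the $L^2$ rate of [23, 12]. For $\beta>0$, the terms with $j>1$ come from targets with a factor such as $x^{(1)}\cdots x^{(j-1)}$, where superscripts denote coordinates.

This explains the lower boundary in Theorem 4. The degree-$(l+1)$ targets with the largest loss have a large uniform norm. A nonlinear estimator can find them once their squared $L^2$ norm exceeds $d/n$, whereas interpolation does not learn them. The estimator in our proof is not computationally efficient.

## 5 Proof

### 5.1 More notations

Let $\psi_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of the harmonics of degree $k$. The addition formula reads $\psi_k(x)^\top\psi_k(x')=N_kP_k(\langle x,x'\rangle)$, where $|P_k|\le P_k(1)=1$. Let $\Psi_k$ have rows $\psi_k(x_i)^\top$, and put
$$W_k=\Psi_k\Psi_k^\top/N_k,\qquad K_k=\mu_kN_kW_k,\qquad\Psi=(\Psi_0,\dots,\Psi_l).$$
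Then $K=\sum_kK_k$ and $K_{\le l}=\Psi\Sigma\Psi^\top$, where $\Sigma$ is the diagonal matrix of eigenvalues. The coefficient vector of $g^w_{\le l}$ is $\Sigma\Psi^\top w$, and
$$g^w_k=\mu_kN_k\sum_iw_iP_k(\langle\cdot,x_i\rangle),\qquad\|g^w_k\|_2^2=\mu_k\,w^\top K_kw.\tag{2}$$
We write $f(X)=(f(x_i))_{i\le n}$.

Fix an even integer $m\ge2\gamma+l+1$ and set
$$M=m+l+1,\qquad\Lambda=(\log d)^{l+3},\qquad\delta^2=\frac{\Lambda n}{d^{l+1}},\qquad t_0^2=\frac{8\log n}D.$$
Let $\mathcal N$ be a $1/(2M)$-net of the sphere with $\log|\mathcal N|\lesssim d$. By Bernstein's inequality on great circles, a polynomial $g$ of degree at most $M$ is $M\|g\|_\infty$-Lipschitz. Hence
$$\|g\|_\infty\le2\max_{z\in\mathcal N}|g(z)|.\tag{3}$$
We also use the sub-Gaussian maximal inequality: for finite $S\subset\mathbb R^n$,
$$E_\epsilon\max_{a\in S}\langle a,\epsilon\rangle^2\lesssim\log(2|S|)\max_{a\in S}|a|^2.\tag{4}$$

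### 5.2 Eigenvalues and eigenfunctions of the inner product kernel

**Lemma 6.** We have $\sum_k\mu_kN_k\le1$ and $\kappa\asymp1$. For fixed $k$,
$$N_k\asymp d^k,\qquad\mu_k\asymp\sup_{i\ge k}\mu_i\asymp d^{-k},\qquad|P_k(t)|\lesssim|t|^k+d^{-k/2}.$$
The kernel $\sum_{j<M}a_jt^j$ has eigenvalues $\rho_k\mu_k$, where $c\le\rho_k\le1$ for $k<M$ and $\rho_k=0$ otherwise. If $a_j\le C^j/j!$ for all $j$, then $\mu_k\le(C'/d)^k$ for all $k\ge1$.

*Proof.* The Funk–Hecke and Rodrigues formulas, applied to each monomial, give
$$\mu_k=\frac1{D(D+2)\cdots(D+2k-2)}\sum_{j\ge k}a_j\frac{j!}{(j-k)!}\,E\,T_k^{j-k},$$
where $T_k$ is a coordinate of a uniform point of $\mathbb S^{d+2k}$. All terms are nonnegative, and the term $j=k$ gives $\mu_k\gtrsim d^{-k}$. Moreover $\sum_k\mu_kN_k=\Phi(1)\le1$, and the dimensions $N_k\asymp d^k$ are nondecreasing in $k$. These facts and $|T_k|\le1$ prove the claims on eigenvalues. The bound on $P_k$ follows by induction from $(k+d-1)P_{k+1}=(2k+d-1)tP_k-kP_{k-1}$. ∎

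We need two published matrix inequalities. Let $v_1,\dots,v_n\in\mathbb R^N$ be i.i.d., with $Ev_iv_i^\top=I$ and $|v_i|^2=N$. Put $S=\sum_iv_iv_i^\top$ and $W=(\langle v_i,v_j\rangle/N)_{i,j}$. The matrix Chernoff inequality [20, Theorem 1.1] gives, for $t\ge e$,
$$\mathbb P(\lambda_{\min}(S)\le n/2)\le Ne^{-n/(8N)},\qquad\mathbb P(\lambda_{\max}(S)\ge tn)\le N(e/t)^{tn/N}.\tag{5}$$
If $N\ge n$, then [21, Theorem 5.62] gives
$$E\|W-I\|_{\rm op}\le C\Big(\log n\cdot E\max_j\sum_{i\ne j}W_{ij}^2\Big)^{1/2}.\tag{6}$$
We use (6) only when its right side tends to zero.

**Lemma 7.** With probability tending to one, the following hold.

(a) $\Psi^\top\Psi\succeq nI/2$.

(b) $\|K_{>l}-\kappa I\|_{\rm op}\le\delta$ and $cI\preceq K_{>l+1}\preceq2I$.

(c) $\operatorname{tr}K_k^2\le n+2n^2/N_k$ for $k=l,l+1$.

(d) For all $z\in\mathcal N$ and $2\le k<M$, with $t_i=\langle z,x_i\rangle$,
$$\sum_{|t_i|>t_0}t_i^2\lesssim1,\qquad\sum_{|t_i|\le t_0}P_k(t_i)^2\lesssim\frac{n+d(\log d)^k}{d^k}.$$

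*Proof.* Let $t$ be a coordinate of a uniform point. The even moments of $\sqrt D\,t$ are at most those of a standard Gaussian, so $Ee^{Dt^2/4}\le\sqrt2$. Also $EP_k(t)^2=1/N_k$.

(a) Apply (5) with $N=\sum_{k\le l}N_k\asymp d^l$, noting that $n/N\asymp d^u$.

(b) For fixed $k>\gamma$, Lemma 6 gives $E\max_{i\ne j}P_k(\langle x_i,x_j\rangle)^2\lesssim(\log d/d)^k$. By (6),
$$E\|W_k-I\|_{\rm op}\lesssim\big(n(\log d)^{k+1}/d^k\big)^{1/2}.$$
For all $k\ge2l+4$, the Frobenius norm gives $E\|W_k-I\|_{\rm op}\le n/\sqrt{N_k}\lesssim n/d^{l+2}$. Summing with the weights $\mu_kN_k$, we get
$$E\|K_{>l+1}-\kappa'I\|_{\rm op}\lesssim\delta/\sqrt d\to0,\qquad\kappa'=\sum_{k>l+1}\mu_kN_k\in[c,1].$$
It remains to check that $\|W_{l+1}-I\|_{\rm op}=o_{\mathbb P}(\delta)$. For $\gamma<l+1$ this follows from the first display. For $\gamma=l+1$, (5) gives $\|W_{l+1}\|_{\rm op}=O_{\mathbb P}(\log d)$, while $\delta\gtrsim(\log d)^{3/2}$.

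(c) The variables $P_k(\langle x_i,x_j\rangle)^2$, $i<j$, are pairwise independent by rotation invariance. They have mean $1/N_k$ and variance $O(N_k^{-2})$. Apply Chebyshev's inequality.

(d) We have
$$E\exp\big(\tfrac D8t^2\mathbf 1_{|t|>t_0}\big)\le1+e^{-Dt_0^2/8}Ee^{Dt^2/4}\le1+\sqrt2/n.$$
So for fixed $z$, the first sum exceeds $C$ with probability at most $e^{\sqrt2-CD/8}$.

The summands $U_i=P_k(t_i)^2\mathbf 1_{|t_i|\le t_0}$ of the second sum lie in $[0,B]$ with $B\asymp(\log d/d)^k$. Hence $Ee^{U_i/B}\le e^{2/(BN_k)}$, and the sum exceeds $2n/N_k+CdB$ with probability at most $e^{-Cd}$. Take $C$ large and use a union bound over $\mathcal N$. ∎

We analyze $\hat f$ on this event. There $\|K^{-1}\|_{\rm op}\lesssim1$. The matrix $A=\Sigma\Psi^\top K^{-1}$ satisfies $\Psi A=I-K_{>l}K^{-1}$, so (a) and (b) give
$$\|A\|_{\rm op}^2\lesssim(1+\delta^2)/n.\tag{7}$$

### 5.3 Main proofs of the theorems

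The proofs use Lemmas 8–11, which are proved in Section 5.4.

**Proof of Theorem 1.** Let $w=K^{-1}\epsilon$ and $\xi=g^w=\hat f-E_\epsilon\hat f$. By (4), $E_\epsilon|w|_\infty^2\lesssim\log d$. Since $V\ge(p/d)d^u$, any fixed power of $\log d$ times $p/d$ is $o(V)$. Lemma 11 therefore gives
$$E_\epsilon\|\xi-\bar\xi\|_*^2=o(V),\qquad\bar\xi=\xi_{\le l}+\sum_{l<k<M}\rho_k\xi_k.$$
It suffices to show that $E_\epsilon\|\bar\xi\|_*^2\asymp V$.

*Upper bound.* By (7), $E_\epsilon\xi_0^2\lesssim1/n+\Lambda/d\lesssim V$. For $k\ge1$, Lemma 9 gives $\|\xi_k\|_*^2\lesssim(p/d)\|\xi_k\|_\infty^2$, so we estimate uniform norms.

Let $1\le k\le l$. Each $\xi_k(z)$ has the form $\langle a,\epsilon\rangle$ with $|a|^2\le N_k\|A\|_{\rm op}^2$. By (3), (4) and (7),
$$\frac pd\,E_\epsilon\|\xi_k\|_\infty^2\lesssim\frac{p\,d^l(1+\delta^2)}n=\frac{pd^l}n+\frac{p\Lambda}d\lesssim V.$$

For $l<k<M$ we claim that $E_\epsilon\|\xi_k\|_\infty^2\lesssim n/d^l$, which completes the upper bound. If $k=1$, then $l=0$, and (2) gives
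$$E_\epsilon\|\xi_1\|_\infty^2=D\,E_\epsilon\|\xi_1\|_2^2\le D\sigma^2\mu_1\operatorname{tr}K^{-1}\lesssim n.$$
If $k\ge2$, then $|P_k(t)|\lesssim t^2$ for $|t|>t_0$. By (2) and Lemma 7(d), for $z\in\mathcal N$,
$$|\xi_k(z)|\le\Big|\sum_{|t_i|\le t_0}w_iP_k(t_i)\Big|+C|w|_\infty.$$
The sum is a linear form in $\epsilon$. Using (3), (4), Lemma 7(d) and $\|K^{-1}\|_{\rm op}\lesssim1$, we obtain
$$E_\epsilon\|\xi_k\|_\infty^2\lesssim d\,\frac{n+d(\log d)^k}{d^k}+\log d\lesssim\frac n{d^l}+(\log d)^2\lesssim\frac n{d^l}.$$

*Lower bound.* Lemma 10(a) and $\|\cdot\|_*\ge\|\cdot\|_2$ give
$$\|\bar\xi\|_*^2\gtrsim\xi_0^2+p\sum_{k=1}^{l+1}\|\xi_k\|_2^2.\tag{8}$$
Let $k=l+1$, or let $k=l$ if $\gamma$ is not an integer. In both cases $K_{>k}\preceq2I$ by Lemma 7(b). Monotonicity of eigenvalues and the Cauchy–Schwarz inequality yield
$$\operatorname{tr}(K_{\le k}K^{-1})\ge\operatorname{tr}\big(K_{\le k}(K_{\le k}+2I)^{-1}\big)\ge\operatorname{tr}\big(K_k(K_k+2I)^{-1}\big)\ge\frac{(\operatorname{tr}K_k)^2}{\operatorname{tr}K_k^2+2\operatorname{tr}K_k}.$$
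As $\operatorname{tr}K_k=n\mu_kN_k\asymp n$, Lemma 7(c) shows that the right side is $\gtrsim\min(n,d^k)$. On the other hand,
$$\operatorname{tr}(K_{<k}K^{-1})\le\operatorname{rank}K_{<k}=o(\min(n,d^k)).$$
So $\operatorname{tr}(K_kK^{-1})\gtrsim\min(n,d^k)$. Since $\|\Psi_k\|_F^2=nN_k$, Cauchy–Schwarz gives
$$E_\epsilon\|\xi_k\|_2^2=\sigma^2\|\mu_kK^{-1}\Psi_k\|_F^2\ge\sigma^2\frac{\big(\operatorname{tr}(K_kK^{-1})\big)^2}{nN_k}\gtrsim\min\Big(\frac n{d^k},\frac{d^k}n\Big).$$
Insert this in (8). For non-integer $\gamma$, the two values of $k$ give the two terms of $V$. For integer $\gamma$ we have $V\asymp p$, and $k=l+1$ suffices. ∎

**Proof of Theorem 2.** We construct weights $w^0$ that nearly solve $Kw=f^*(X)$ and satisfy $g^{w^0}_{\le l}=f^*-b$ exactly.

Let $\theta$ be the coefficient vector of $b_{\le l}$, and put $\eta=\Psi^\top b(X)-n\theta$. This is a sum of $n$ independent centered vectors. Every row of $\Psi$ has squared norm $\sum_{k\le l}N_k$, so $E|\eta|^2\lesssim nd^l\|b\|_2^2$. Also $E|b(X)|^2=n\|b\|_2^2$. Set
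$$v=\Psi(\Psi^\top\Psi)^{-1}\eta,\qquad w^0=(b(X)-v)/\kappa.$$
Markov's inequality and Lemma 7(a) give $|v|^2=O_{\mathbb P}(d^l\|b\|_2^2)$ and $|w^0|^2=O_{\mathbb P}(n\|b\|_2^2)$.

By construction $\Sigma\Psi^\top w^0=n\Sigma\theta/\kappa$, which is the coefficient vector of $f^*-b$. Consequently
$$Kw^0=f^*(X)-b(X)+K_{>l}w^0=f^*(X)-\omega,\qquad\omega=v-(K_{>l}-\kappa I)w^0,$$
and $|\omega|^2=O_{\mathbb P}\big((d^l+n\delta^2)\|b\|_2^2\big)$. Thus $E_\epsilon\hat f=g^w$ with $w=w^0+K^{-1}\omega$, and $|w|^2=O_{\mathbb P}(n\Lambda\|b\|_2^2)$.

The polynomial $g^w_{\le l}-(f^*-b)$ has coefficient vector $A\omega$. By Lemma 8(b) and (7),
$$\|g^w_{\le l}-(f^*-b)\|_*^2\lesssim p^l\Lambda|\omega|^2/n=O_{\mathbb P}(p^l\Lambda^2V\|b\|_2^2).$$
For $k>l$, (2) gives $\|g_k^w\|_2^2\le\mu_k(1+\delta)|w|^2$. By Lemmas 8(b) and 11,
$$\|g^w_{>l}\|_*^2\lesssim(p/d)^{l+1}(1+\delta)|w|^2=O_{\mathbb P}(p^l\Lambda^2V\|b\|_2^2).$$
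Adding the two bounds proves the theorem. ∎

**Proof of Corollary 3.** For $k\le l$ we have $\|b_k\|_2^2\lesssim d^{(2-s)k-2\gamma}$. Since $\beta\le\min(s,1)$,
$$l\beta+(2-s)k-2\gamma\le l+k-2\gamma\le-2u.$$
Hence $\|b_{\le l}\|_*^2\lesssim p^l\|b_{\le l}\|_2^2\lesssim d^{-2u}=o(V)$. Also $p^l\|f^*_{>l}\|_2^2\lesssim d^{-s}$. Theorem 2 now gives
$$\|f^*-E_\epsilon\hat f-f^*_{>l}\|_*^2=o_{\mathbb P}(V).$$
The first claim follows from (1) and Theorem 1.

By Lemma 8(b), $\|f_{>l}\|_*^2\lesssim d^{-(l+1)(s-\beta)}+\tau$ on $\mathcal F$. By Lemma 10(b), a multiple of $x^{(1)}\cdots x^{(l+1)}$ attains the first term. Targets with $f=f_{>L}$ approach the second. ∎

**Proof of Theorem 5.** If $s>\beta$, the terms of $\mathcal M$ with $k>L$ are $O(1/n)$ and can be omitted.

*Lower bound.* The Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|_2^2/(2\sigma^2)$. Le Cam's two-point argument with the constants $\pm c/\sqrt n$ gives the term $1/n$. The same argument with $\pm f_{>L}$, $f\in\mathcal F$, gives $\tau$, because $n\|f_{>L}\|_2^2\lesssim nd^{-(L+1)s}\to0$.

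Now fix any $1\le j\le k$ and $s\ge0$. The space $\mathcal V_{k,j}$ of Lemma 10 consists of harmonics of degree $k$ and has dimension $N\asymp d^{k-j+1}$. Put
$$\varrho^2=c\min(d^{-ks},N/n).$$
For small $c$, the $L^2$ ball of radius $\varrho$ in $\mathcal V_{k,j}$ lies in $\mathcal F$. By comparison of volumes it contains $2^N$ points at mutual $L^2$ distance at least $\varrho/2$. Their mutual divergences are at most $N/10$. By Lemma 10(b), their mutual distances in $\|\cdot\|_*$ are $\gtrsim p^{j/2}\varrho$. Fano's inequality shows that every estimator has squared error $\gtrsim p^j\varrho^2$ with probability at least $1/2$ at one of these points.

This proves the lower bound $\mathcal M$. If $0<s\le\beta$, take $j=k\ge\gamma/s$. If $s=0$, take $j=1$ and $k\ge\gamma$. In both cases $p^j\varrho^2\gtrsim1$.

*Upper bound.* Estimate $f_0^*$ by the sample mean and $f^*_{>L}$ by zero. This costs $O(1/n+\tau)$. It remains to estimate $f_k^*$ for $1\le k\le L$. Here we choose $\mathcal N$ so that (3) holds up to degree $L$.

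For $z\in\mathcal N$ let $\chi_z=N_kP_k(\langle z,\cdot\rangle)$. Then $y_i\chi_z(x_i)$ has mean $f_k^*(z)$ and variance $O(d^k)$. To see the latter, fix an integer $L'\ge L/s$. Lemma 8(b) for $L^4$ gives
$$\|f^*\chi_z\|_2\le\|f^*_{\le L'}\|_4\|\chi_z\|_4+N_k\|f^*_{>L'}\|_2\lesssim d^{k/2},$$
and the noise contributes $\sigma^2N_k$ to the variance.

Let $J\asymp d$ be an odd integer with $|\mathcal N|e^{-J/8}\le e^{-d}$. Suppose first that $n\ge J$. Form $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations, and let $\mathrm{med}(z)$ be the median of the block averages of $y_i\chi_z(x_i)$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-d}$,
$$\max_{z\in\mathcal N}|\mathrm{med}(z)-f_k^*(z)|^2\lesssim d^{k+1}/n.$$
Let $\tilde f_k$ minimize $\max_{z\in\mathcal N}|g(z)-\mathrm{med}(z)|$ over harmonics $g$ of degree $k$ with $\|g\|_2^2\le R^2\mu_k^s$. As $f_k^*$ is feasible, on this event
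$$\|\tilde f_k-f_k^*\|_\infty^2\lesssim d^{k+1}/n,\qquad\|\tilde f_k-f_k^*\|_2^2\lesssim d^{-ks}.$$
Lemma 9 gives
$$\|\tilde f_k-f_k^*\|_*^2\lesssim\sum_{j=1}^kp^j\min\big(d^{-ks},d^{k-j+1}/n\big)\lesssim\mathcal M.$$
Off this event the squared error is $O(p^kd^{-ks})=O(1)$, which contributes $O(e^{-d})$.

If $n<J$, take $\tilde f_k=0$. The squared error is then $\lesssim p^kd^{-ks}\lesssim p^k\min(d^{-ks},d/n)$, which is the term $j=k$. ∎

**Proof of Theorem 4.** The consistency statements follow from Corollary 3 and Theorem 5. Assume consistency, so that $\beta<1$. The term $(k,j)$ of $\mathcal M$ has exponent
$$\varphi(k,j)=j\beta+\min(-ks,\ k-j+1-\gamma).$$

If $l=0$, the exponent of $\mathcal M$ is $\max(-\gamma,\beta-s)$. Optimality means that $\beta+\gamma-1$ does not exceed it. This is the first row.

If $l\ge1$, the exponent of $\mathcal R$ is the largest of
$$e_1=\beta-u,\qquad e_2=\beta+u-1,\qquad e_3=-(l+1)(s-\beta),$$
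and $-\gamma<e_1$.

For $k\le l$ we have $\varphi(k,j)\le e_1$. Equality holds exactly when $(k,j)=(l,1)$ and $s\le u/l$.

For $k>l$ we have $\varphi(k,j)\le e_3$. If $\beta=0$, equality holds at $(l+1,1)$. If $\beta>0$, it holds exactly when $j=k=l+1$ and $s\ge(\gamma-1)/(l+1)$.

Thus interpolation is optimal exactly when $e_1$ or $e_3$ is both maximal and attained by $\varphi$. For $e_1$ this means
$$u\le\frac12,\qquad\frac{u+l\beta}{l+1}\le s\le\frac ul.$$
For $e_3$ it means
$$s\le\frac{\min(u,1-u)+l\beta}{l+1},\qquad\text{and also}\quad s\ge\frac{l-1+u}{l+1}\quad\text{if }\beta>0.$$
When $\beta>0$, the last two inequalities force $l-1\le l\beta<l/2$, hence $l=1$. Taking unions gives the table. ∎

### 5.4 Auxiliary results

For a Lipschitz function $F$ on the sphere, $|\nabla F|$ denotes its local Lipschitz constant.

**Lemma 8.**

(a) Let $J$ be fixed, and let $F_0,\dots,F_J$ be Lipschitz functions with $|\nabla F_j|\le F_{j+1}$ for $j<J$. Then
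$$\|F_0\|_*\lesssim\sum_{j<J}(p/d)^{j/2}\|F_j\|_2+(p/d)^{J/2}\|F_J\|_\infty.$$

(b) Every harmonic $g$ of degree $k$ satisfies $\|g\|_*^2\le(Cp)^k\|g\|_2^2$, with $C$ independent of $k$.

(c) If $\beta>0$, there is $c_*>0$ such that, for continuous $g$, the bound $\mu(|g|\ge t)\ge e^{-c_*p}$ implies $\|g\|_*\gtrsim t$.

*Proof.* In (a) and (b), the case $q>d$ follows from the adversarial case $r=\pi$, which is the uniform norm.

(a) For the adversarial norm, integration along geodesics gives $\|F_j\|_*\le\|F_j\|_2+r\|F_{j+1}\|_*$, and $r^2\lesssim p/d$. For $q\le d$, the logarithmic Sobolev inequality on the sphere [16] and the moment estimate of [3] give
$$\|F\|_q^2\le\|F\|_2^2+\frac{q-2}d\big\||\nabla F|\big\|_q^2.$$
Iterate either inequality.

(b) For $q\le d$, use Beckner's inequality $\|g\|_q\le(q-1)^{k/2}\|g\|_2$ [5]. For the adversarial norm, let $G$ be the homogeneous harmonic extension of $g$ to $\mathbb R^D$. Its Euclidean gradient satisfies $\int|\nabla G|^2d\mu=k(2k+D-2)\|g\|_2^2$. Its partial derivatives are again harmonic, so
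$$\int\|\nabla^jG\|_F^2\,d\mu\le\big(k(2k+D)\big)^j\|g\|_2^2.\tag{9}$$
Taylor's formula and $r^2k(2k+D)\le C^2k^2p$ give
$$\|g\|_*\le\sum_{j\le k}\frac{(Ck\sqrt p)^j}{j!}\|g\|_2\le p^{k/2}e^{Ck}\|g\|_2.$$

(c) For $L^q$ we have $\|g\|_q\ge te^{-c_*p/q}\gtrsim t$. For the adversarial norm, let $S$ be the set of points at distance at least $r$ from $\{|g|\ge t\}$. If $\mu(S)\ge1/2$, Lévy's concentration inequality gives $\mu(|g|\ge t)\le2e^{-cdr^2}$. Since $dr^2\asymp p\to\infty$, this is impossible for small $c_*$. Hence $\mu(S)<1/2$ and $\|g\|_*^2\ge t^2/2$. ∎

The next inequality is used in the upper bounds of both Theorem 1 and Theorem 5.

**Lemma 9.** For a harmonic $g$ of fixed degree $k\ge1$,
$$\|g\|_*^2\lesssim\sum_{j=1}^kp^j\min\big(\|g\|_2^2,\ d^{-j}\|g\|_\infty^2\big)\lesssim\frac pd\|g\|_\infty^2.$$

*Proof.* With $G$ as above, let $F_0=g$ and
$$F_j(x)=\sup_{|h_1|=\dots=|h_j|=1}|\nabla^jG(x)[h_1,\dots,h_j]|.$$
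Then $|\nabla F_j|\le F_{j+1}$, and $F_k$ is constant. Polarization gives $F_j\lesssim\|g\|_\infty$, and (9) gives $\|F_j\|_2^2\lesssim d^j\|g\|_2^2$. Apply Lemma 8(a) with $J=k$. The term $j=0$ is absorbed by the term $j=1$, because $\|F_1\|_2^2=k(2k+D-2)\|g\|_2^2\ge d\|g\|_2^2$. ∎

**Lemma 10.**

(a) A polynomial $g$ of bounded degree satisfies $\|g\|_*^2\gtrsim p\|g-g_0\|_2^2$.

(b) Fix $1\le j\le k$. Let $\mathcal V_{k,j}$ consist of the functions
$$x^{(1)}\cdots x^{(j-1)}\,Q(x^{(j)},\dots,x^{(D)}),$$
where $Q$ is a linear combination of square-free monomials of degree $k-j+1$. Then $\|g\|_*^2\gtrsim p^j\|g\|_2^2$ on $\mathcal V_{k,j}$.

*Proof.* Both claims are immediate for $\beta=0$, so let $\beta>0$. Let $Z$ be standard Gaussian in $\mathbb R^D$, and let $G$ be a nonzero polynomial of bounded degree with $EG(Z)=0$. The lower tail estimate of [2, Theorem 1.3], restricted to partitions with one block, states that
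$$\mathbb P(|G(Z)|\ge t)\ge c\exp\Big(-\frac{Ct^2}{\max_{i\ge1}\|E\nabla^iG(Z)\|_F^2}\Big),\qquad t>0.$$
The constants depend only on the degree. Put $\nu^2=EG(Z)^2$. The Hermite expansion gives $\nu^2=\sum_{i\ge1}\|E\nabla^iG(Z)\|_F^2/i!$. Hence
$$\mathbb P(|G(Z)|\ge t\nu)\ge ce^{-Ct^2}.\tag{10}$$

In (a) we may assume $g_0=0$, since $\|g-g_0\|_*\le2\|g\|_*$. We may also replace $g$ by its even or its odd part, whichever is larger in $L^2$, since neither has larger $\|\cdot\|_*$ norm than $g$. Then $g$ is the restriction of a homogeneous polynomial $G$, of some degree $k$, with $EG(Z)=0$. Put $j=1$ in this case.

In (b), let $G$ be the displayed polynomial and apply (10) to each of its $j$ independent factors. In both cases
$$\mathbb P(|G(Z)|\ge t^j\nu)\ge ce^{-Ct^2}.$$
Now $G(Z)=|Z|^kg(Z/|Z|)$, so $\nu\ge D^{k/2}\|g\|_2$. Also $\mathbb P(|Z|>2\sqrt D)\le e^{-D/2}$. Therefore
$$\mu\big(|g|\ge2^{-k}t^j\|g\|_2\big)\ge ce^{-Ct^2}-e^{-D/2}.$$
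Take $t^2=c'p$ with $Cc'<\min(c_*,1/2)$. The right side then exceeds $e^{-c_*p}$ for large $d$, and Lemma 8(c) applies. ∎

The next lemma removes the high degrees of the kernel without differentiating it.

**Lemma 11.** On the event of Lemma 7, for all $w\in\mathbb R^n$,
$$\Big\|g^w_{>l}-\sum_{l<k<M}\rho_kg_k^w\Big\|_*\lesssim|w|_\infty(p/d)^{(l+1)/2}.$$

*Proof.* Let $H_j(x)=\sum_i|\langle x,x_i\rangle|^j$. For $m\le j\le M$ we have $\|H_j\|_2\lesssim nd^{-j/2}\lesssim d^{-(l+1)/2}$. Since $m$ is even, $H_m$ is a polynomial. By (3) and Lemma 7(d), $\|H_m\|_\infty\lesssim nt_0^m+1\lesssim1$. Moreover $|\nabla H_j|\le jH_{j-1}$. Lemma 8(a), with $F_j=M^jH_{M-j}$ and $J=l+1$, gives
$$\|H_M\|_*\lesssim(p/d)^{(l+1)/2}.$$

By Lemma 6, the function to be bounded is $\zeta_{>l}$, where $\zeta=\sum_iw_i\sum_{j\ge M}a_j\langle\cdot,x_i\rangle^j$. Pointwise, $|\zeta|\le|w|_\infty H_M$. Applying Lemma 8(b) to $\zeta_{\le l}$, we conclude that
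$$\|\zeta_{>l}\|_*\le\|\zeta\|_*+Cp^{l/2}\|\zeta\|_2\lesssim|w|_\infty(p/d)^{(l+1)/2}.\qquad∎$$

**Lemma 12.** Let $s>\beta$. Then $\tau\lesssim1/n$ if the loss is $L^2$, or if $s>1$, or if $a_j\le C^j/j!$ for all $j$.

*Proof.* In $L^2$, Lemma 6 gives $\tau\lesssim d^{-(L+1)s}$. If $s>1$, the bound $\|f_k\|_\infty^2\le N_k\|f_k\|_2^2$ and Cauchy–Schwarz give
$$\tau\le R^2\sum_{k>L}\mu_k^sN_k\lesssim d^{-(L+1)(s-1)}.$$
In the last case, Lemmas 6 and 8(b) give
$$\tau\le R^2\sum_{k>L}(Cp)^k\mu_k^s\lesssim\sum_{k>L}(C''d^{\beta-s})^k\lesssim d^{-(L+1)(s-\beta)}.$$
Each bound is $O(1/n)$ by the choice of $L$. ∎

## References

1. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23, 2010.
2. R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.
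3. S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 1994.
4. D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
5. W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89, 1992.
6. S. Bobkov, F. Götze, H. Sambale. Higher order concentration of measure. arXiv:1709.06838.
7. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
8. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
9. Y. Hao, T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236.
10. R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2006.
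11. T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.
12. W. Lu, Q. Lin, Y. Xia, D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212.
13. G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175, 2019.
14. S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.* 59, 2022.
15. T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
16. C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48, 1982.
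17. J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.
18. A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
19. L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
22. L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846.
23. H. Zhang, Y. Li, W. Lu, Q. Lin. Optimal rates of kernel ridge regression under source condition in large dimensions. arXiv:2401.01270.
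24. H. Zhang, W. Lu, Q. Lin. The phase diagram of kernel interpolation in large dimensions. arXiv:2404.12597.
25. Y. Zhou, Y. Li, Y. Cheng, Q. Lin. Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524.
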